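# Single-arc inequalities leave a nearly squared-logarithmic gap in unsplittable network design with conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lower bounds that the set function polyhedra of Benhamiche, Mahjoub, Perrot and Uchoa give for unsplittable network design. We assume symmetric arc costs and no limit on the number of modules per arc. Let $N$ be the number of arcs plus the number of commodities. For every subadditive unitary step monotonically increasing function, the Min Set inequalities give a bound within a factor $O(\log^2N)$ of the optimum. Our main result is that no further single-arc inequalities can improve this worst-case guarantee by more than a factor $O(\log\log N)$. For the Bin Packing with Conflicts function, with an unrestricted conflict graph, we construct instances on which the complete arc-set polyhedra leave a gap $\Omega(\log^2N/\log\log N)$. For fixed $\varepsilon>0$, a gap of this order also survives all valid inequalities on at most $N^{1-\varepsilon}$ arcs. With cut-set inequalities, the worst-case gap is $O(\log N)$ and $\Omega(\log N/\log\log N)$.

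*Keywords:* Capacitated Network Design; Set functions; Polyhedra; Integrality gap

## 1. Introduction

In an optical network, capacity is installed in modules, and a commodity often has to follow one path and occupy one module on each link. Benhamiche et al. [1] introduced this problem as the *Unsplittable Non-Additive Capacitated Network Design* (UNACND) problem. They observed that its restriction to one arc is governed by a set function, which gives the number of modules needed by each set of commodities. They derived the Min Set I and Min Set II inequalities for a whole class of such functions. In their conclusion, they proposed to apply these inequalities when some pairs of commodities may not share a module.

Our purpose is to determine how strong a bound this approach gives, and how much can be gained in the worst case from further facets of the set function polyhedra.

Single-arc relaxations have a long history. Brockmüller et al. [2] introduced the c-strong inequalities, which were studied further in [3,4]. Chen et al. [5] separate exactly over the unsplittable arc-set polyhedron, and Greening et al. [6] derive new arc-set inequalities for a model with binary capacity variables. These works assess the resulting network bounds by experiment.

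Worst-case results come from approximation algorithms. Awerbuch and Azar [7] reduce buy-at-bulk network design to trees, which loses a logarithmic factor by [8]. Hayrapetyan et al. [9] apply this method to costs given by set functions. Andrews [10] proves hardness $\log^{1/4-\varepsilon}N$ for uniform buy-at-bulk. Gholami and Hajiaghayi [11] prove a logarithmic lower bound on the gap of the natural relaxation of the non-uniform version. With conflicts, a logarithmic gap already arises on parallel routes between two nodes, by taking a Kneser graph [12] as conflict graph. We know of no earlier superlogarithmic lower bound for arc-set relaxations with symmetric costs.

*Our contribution.* For symmetric costs and subadditive functions, the Min Set relaxation has gap $O(\log|V|\log|K|)$, where $V$ is the node set and $K$ the commodity set. This follows by combining [7,8] with the greedy covering argument of [13]. The main work is the lower bound $\Omega(\log^2N/\log\log N)$ for the complete arc-set polyhedra of the Bin Packing with Conflicts function. It shows that the routing loss and the colouring loss can multiply.

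A similar product occurs for group Steiner trees [14], where paths can be confined to a tree. Here every arc is usable in both directions, and commodities that may share one arc may share every arc. We therefore have to exclude all cheap detours. As in [10], we use high girth for this purpose. Our network is a randomly twisted product of two graphs, related to the graph extensions of Schwartz and Tur [15].

Section 2 defines the problem and its relaxations. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats inequalities on several arcs and branching, and Section 6 concludes.

## 2. The network design problem with a set function

Let $G=(V,A)$ be a connected bi-directed graph with costs $c_{ij}=c_{ji}>0$, as in the experiments of [1]. Each commodity $k\in K$ has an origin $o_k$ and a destination $d_k\ne o_k$. We assume $|K|\ge2$ and put $N=|A|+|K|$.

**Definition 1.** A function $f:2^K\to\mathbb Z_+$ is *unitary step monotonically increasing* if $f(\emptyset)=0$ and $f(S\cup\{k\})-f(S)\in\{0,1\}$ for all $S$ and $k$. It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S$ and $T$.

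**Definition 2.** Given a capacity $C$, demands $0<D^k\le C$ and a conflict graph on $K$, the *Bin Packing with Conflicts function* maps $S$ to the least number of conflict-free sets, each of total demand at most $C$, that partition $S$.

This function has both properties of Definition 1.

### 2.1. Aggregated formulation

Let $x^k_a$ indicate whether $k$ uses arc $a$, and let $y_a$ count the modules on $a$. We denote by $\mathrm{opt}$ the minimum of $\sum_a c_ay_a$ subject to

$$x^k(\delta^+(i))-x^k(\delta^-(i))=\begin{cases}1&\text{if } i=o_k,\\-1&\text{if } i=d_k,\\0&\text{otherwise,}\end{cases}\qquad k\in K,\ i\in V,\tag{1}$$

$$x_a\in\{0,1\}^K,\quad y_a\in\mathbb Z_+,\quad y_a\ge f(\{k:x_a^k=1\}),\qquad a\in A.\tag{2}$$

### 2.2. Relaxations

The set function polyhedron is
$$P_f=\mathrm{conv}\{(x^S,y): S\subseteq K,\ y\in\mathbb Z_+,\ y\ge f(S)\},$$
where $x^S$ is the incidence vector of $S$. We write $x(S)=\sum_{k\in S}x^k$. The Min Set inequalities of [1] have the form
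$$x(S)\le qy+p,\tag{3}$$
with integers $q\ge1$ and $p\ge0$ such that $p\ge|T|-qf(T)$ for all $T\subseteq S$. They are valid for $P_f$. They are called Min Set I if $q=1$ and Min Set II if $q\ge2$.

For $U\subseteq V$, let $K(U)=\{k:o_k\in U,\ d_k\notin U\}$. If $f$ is subadditive, every solution of (1)–(2) satisfies the *cut-set inequalities*
$$y(\delta^+(U))\ge f(K(U)).\tag{4}$$

We consider three linear programs. Each keeps the objective, (1), and the bounds $0\le x\le1$, $y\ge0$.

- The *Min Set relaxation*, of value $z_{MS}$, imposes all inequalities (3) on every arc.
- The *arc-set relaxation*, of value $z_{arc}$, imposes $(x_a,y_a)\in P_f$ on every arc.
- The relaxation of value $z_{cut}$ adds (4) to the arc-set relaxation.

Thus $z_{MS}\le z_{arc}\le z_{cut}\le\mathrm{opt}$. The *gap* of a relaxation is $\mathrm{opt}$ divided by its value.

## 3. Strength of the Min Set inequalities

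In this section, $f$ is subadditive and unitary step monotonically increasing. Let $H_j=1+\frac12+\dots+\frac1j$.

**Proposition 1.** *Every solution $(x,y)$ of the Min Set relaxation satisfies $f(K(U))\le2H_{|K|}\,y(\delta^+(U))$ for all $U\subseteq V$.*

**Proof.** Put $\beta=y(\delta^+(U))$. A commodity with $f(\{k\})=0$ can be removed from any set without changing $f$, so we discard such commodities. We show by induction on $|S|$ that $f(S)\le2\beta H_{|S|}$ for all $S\subseteq K(U)$.

Let $S\neq\emptyset$, and choose a nonempty $T\subseteq S$ maximizing $\rho=|T|/f(T)$. Then $\rho\ge1$, so $q=\lceil\rho\rceil\le2\rho$. The inequality $x(S)\le qy$ is of the form (3). Summing it over $\delta^+(U)$ and using (1) gives $|S|\le2\rho\beta$. Hence
$$f(T)\le2\beta|T|/|S|\le2\beta\,(H_{|S|}-H_{|S|-|T|}).$$
Subadditivity and the induction hypothesis for $S\setminus T$ complete the proof. □

**Proposition 2.** *If $y\ge0$ and $f(K(U))\le\alpha\,y(\delta^+(U))$ for all $U\subseteq V$, then $\mathrm{opt}\le O(\alpha\log|V|)\sum_ac_ay_a$.*

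**Proof.** Let $d$ be the shortest path metric of $c$. By [8,16], there is a random weighted tree $\mathcal T$ on $V$ whose metric satisfies $d_{\mathcal T}\ge d$ and $\mathbb E\,d_{\mathcal T}(i,j)\le O(\log|V|)\,d(i,j)$ for all $i,j$.

Route each commodity in $\mathcal T$, replace each tree edge by a shortest path of $G$, and delete cycles. For a tree edge oriented as $(u,v)$, let $U_{uv}$ be the side containing $u$. The commodities crossing from $u$ to $v$ form the set $K(U_{uv})$. By monotonicity and subadditivity, the routing costs at most
$$\sum_{(u,v)}d_{\mathcal T}(u,v)f(K(U_{uv}))\le\alpha\sum_{(u,v)}d_{\mathcal T}(u,v)\,y(\delta^+(U_{uv}))=\alpha\sum_{(i,j)\in A}d_{\mathcal T}(i,j)\,y_{ij}.$$
Take expectations and use $d(i,j)\le c_{ij}$. □

These two propositions give the upper bounds.

**Theorem 1.** *For symmetric costs and every subadditive unitary step monotonically increasing function,*
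$$\mathrm{opt}\le O(\log|V|\log|K|)\,z_{MS}\qquad\text{and}\qquad\mathrm{opt}\le O(\log|V|)\,z_{cut}.$$

## 4. Application to the Bin Packing with Conflicts function

Let $r$ be a sufficiently large integer and $t=\lceil r\ln r\rceil$. In our instance, the fractional solution uses only paths of three arcs. In a cheap integer solution, at least half of the commodities must nevertheless travel to distance more than $r$ from their origins. Each of $r$ disjoint cuts on the way then requires $t$ modules.

### 4.1. The network

By the prime number theorem for arithmetic progressions, there are primes $p_1,p_2\equiv1\pmod4$ with
$$r^{21}\le p_1\le2r^{21},\qquad p_1^{r+3}\le p_2\le2p_1^{r+3}.$$
Put $\Delta=p_1+1$, $\Gamma=PSL_2(p_2)$, $m=|\Gamma|$ and $n=m^2$. Then $\ln n=\Theta(r\ln r)$.

Let $Y$ be the Ramanujan graph of Lubotzky, Phillips and Sarnak [17] for these primes, or its bipartite double cover if it is not bipartite. By [17], $Y$ is a connected $\Delta$-regular bipartite graph, with sides $Y_0$ and $Y_1$, that has the following properties.

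(a) $\Gamma$ acts on $Y$ by automorphisms, simply transitively on each side.

(b) The girth is at least $2\log_{p_1}p_2\ge2r+6$.

(c) The biadjacency matrix $\Psi$ satisfies $\|\Psi-\frac\Delta mJ\|\le2\sqrt\Delta$.

Here $J$ is an all-ones matrix and $\|\cdot\|$ is the spectral norm. By (b), every ball of radius $r+1$ induces a tree. Together with bipartiteness, this gives one more property.

(d) If $\xi\ne\xi'$ are at distance at most $r+1$, exactly one neighbour of $\xi$ is closer to $\xi'$ than $\xi$ is. All other neighbours are farther.

Let $X$ be a second copy of $Y$, with sides $X_0$ and $X_1$. We always write an edge of $X$ as $e=uv$ with $u\in X_0$ and $v\in X_1$. Each edge $e$ receives an element $g_e\in\Gamma$, chosen below. The network $G$ has node set $V(X)\times V(Y)$ and two kinds of edges:

- *vertical* edges $(u',\xi)(u',\xi')$, for $u'\in V(X)$ and $\xi\xi'\in E(Y)$;
- *horizontal* edges $(u,\xi)(v,g_e\xi)$, for $e=uv\in E(X)$ and $\xi\in V(Y)$.

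Every edge gives two opposite arcs of cost 1. The network is connected, has $4n$ nodes and is $2\Delta$-regular.

For $i=0,1$, let $G_i$ be the graph of horizontal edges on $V(X)\times Y_i$. It is bipartite and $\Delta$-regular, with $n$ nodes on each side. After identifying $Y_0$ and $Y_1$ with $\Gamma$ by (a), both graphs have the same biadjacency matrix $\Phi$. The next proof is the usual matrix concentration argument for random lifts (see [18]).

**Proposition 3.** *The elements $g_e$ can be chosen so that $\|\Phi-\frac\Delta nJ\|\le\Delta^{2/3}$.*

**Proof.** Choose them independently and uniformly. Then $\Phi=\sum_{e=uv}E_{uv}\otimes\Pi_e$, where $E_{uv}$ is a matrix unit and $\Pi_e$ is the permutation matrix of $g_e$. We have $\mathbb E\Phi=\Psi\otimes J/m$, so (c) gives $\|\mathbb E\Phi-\frac\Delta nJ\|\le2\sqrt\Delta$.

The matrices $Z_e=E_{uv}\otimes(\Pi_e-J/m)$ are independent, with mean zero and norm at most 1. Both $\sum Z_eZ_e^T$ and $\sum Z_e^TZ_e$ equal $\Delta I\otimes(I-J/m)$, which has norm $\Delta$. The matrix Bernstein inequality [19, Theorem 1.6] then gives
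$$\Pr\Big(\Big\|\sum_e Z_e\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{\Delta+s/3}\Big).$$
For $s=\Delta^{2/3}/2$, the right side is at most $2n\exp(-r^7/16)<1$. Since $2\sqrt\Delta\le s$, the result follows. □

We fix such a choice. For sets $S$ and $S'$ on opposite sides of $G_1$, the number of edges between them satisfies
$$e(S,S')\le\frac\Delta n|S||S'|+\Delta^{2/3}\sqrt{|S||S'|}.\tag{5}$$

### 4.2. Commodities and conflicts

A *type* is a pair $\kappa=(e,l)$ with $e=uv\in E(X)$ and $l\in Y_0$. Its origin is $(u,l)$ and its destination is $(v,g_el)$. There are $n\Delta$ types. We define three kinds of *bundles*, each consisting of $\Delta$ types:

- $\mathsf O(u,l)$ consists of the types with origin $(u,l)$;
- $\mathsf D(v,l')$ consists of the types with destination $(v,l')$;
- $\mathsf M(e,w)$, for $w\in Y_1$, consists of the types $(e,l)$ with $l$ adjacent to $w$.

Two distinct types are *related* if they lie in a common bundle.

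The commodities are the pairs $(\kappa,I)$, where $\kappa$ is a type and $I$ is a $t$-element subset of $\{1,\dots,3t\}$. A commodity has the origin and destination of its type. Commodities of distinct types are in conflict if the types are not related. Commodities $(\kappa,I)$ and $(\kappa,I')$ are in conflict if $I\cap I'=\emptyset$.

All demands are 1 and $C=|K|$, so only the conflicts restrict the packing. As $|K|=n\Delta\binom{3t}{t}$, each of $\ln|V|$, $\ln|K|$ and $\ln N$ is $\Theta(r\ln r)$.

**Proposition 4.** *Every nonempty set of pairwise related types is contained in a bundle.*

**Proof.** Suppose first that the types have pairwise distinct edges. Any two of them then share an origin or a destination, so their edges meet. As $X$ is bipartite, all these edges have a common end. If it lies in $X_0$, the destinations are distinct, so all types have the same origin. The other case is symmetric.

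Suppose now that the set contains $(e,l_1)$ and $(e,l_2)$ with $l_1\neq l_2$. These two types have distinct origins and distinct destinations. A type with an edge $e'\ne e$ would have to share its origin with one and its destination with the other, which forces $e'=e$. So all types have edge $e$, and their second components pairwise have a common neighbour in $Y$. Since $Y$ has no cycle of length 4 or 6, they all have a common neighbour $w$. The set lies in $\mathsf M(e,w)$. □

### 4.3. A fractional solution

A type $(e,l)$ has $\Delta$ arc-disjoint *routes*
$$(u,l)\to(u,w)\to(v,g_ew)\to(v,g_el),\qquad w\text{ adjacent to }l.$$
Let $\bar x$ send $1/\Delta$ of each commodity along each route of its type. Let $\bar y_a=3/\Delta$ if $a$ lies on a route, and $\bar y_a=0$ otherwise.

**Proposition 5.** *The point $(\bar x,\bar y)$ is feasible for the arc-set relaxation and has cost $9n$.*

**Proof.** The three arcs of the route above are used exactly by the types of $\mathsf O(u,l)$, $\mathsf M(e,w)$ and $\mathsf D(v,g_el)$, respectively. There are $n\Delta$ arcs of each kind, so the cost is $9n$.

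Let $a$ be such an arc and $b$ its bundle. For $1\le j\le3t$, the set
$$S_{a,j}=\{(\kappa,I):\kappa\in b,\ j\in I\}$$
is conflict-free. Each commodity with type in $b$ lies in $t$ of these sets. Hence
$$(\bar x_a,\bar y_a)=\sum_{j=1}^{3t}\frac1{t\Delta}(x^{S_{a,j}},1)+\Big(1-\frac3\Delta\Big)(0,0)\in P_f.\qquad□$$

### 4.4. Integer solutions

Fix a solution of (1)–(2), of cost $\mu n$, and keep one path for each commodity. Partition the commodities on each arc $a$ into at most $y_a$ nonempty conflict-free sets, called *modules*. There are at most $\mu n$ modules.

By Proposition 4, we can *label* each module with a bundle that contains the types of all its commodities. Let $\mathcal M_\kappa$ be the set of modules whose label contains $\kappa$. Since a bundle has $\Delta$ types,
$$\sum_\kappa|\mathcal M_\kappa|\le\Delta\mu n.\tag{6}$$

Let $\mathcal B_\kappa$ be the set of nodes of $G$ at distance at most $r$ from the origin of $\kappa$. We call $\kappa$ *local* if the path of some commodity of type $\kappa$ stays in $\mathcal B_\kappa$. We shall show that a cheap solution has few local types.

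#### 4.4.1. Local coordinates

For a node $z$ of $G$, let $\pi(z)\in V(X)$ be its first component. Suppose that $u'\in V(X)$ is at distance at most $r+1$ from $\pi(z)$. The shortest path from $\pi(z)$ to $u'$ is unique, and it lifts to a unique horizontal path starting at $z$. We denote the end of this lift by $(u',\eta_{u'}(z))$.

Consider an edge of $G$ with $\eta_{u'}$ defined at both ends. If the edge is horizontal, the two values are equal, because the ball around $u'$ is a tree. If it is vertical, the two values are adjacent in $Y$, by (a).

Now let $\kappa=(e,l)$ with $e=uv$, and let $z\in\mathcal B_\kappa$. Following a shortest path from the origin to $z$, we see that $\pi(z)$ is within distance $r$ of $u$ and that $\eta_u(z)$ is within distance $r$ of $l$. The shortest paths from $\pi(z)$ to $u$ and to $v$ differ by the edge $e$, so
$$\eta_v(z)=g_e\,\eta_u(z).\tag{7}$$

The node $z$ is on the *origin side* if $\pi(z)$ is closer to $u$ than to $v$. Otherwise it is on the *destination side*.

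The ball of radius $r$ around $l$ in $Y$ is a tree. Deleting $l$ leaves one component for each neighbour $w$ of $l$. The node $z$ is *central* if $\eta_u(z)=l$, and *in branch $w$* if $\eta_u(z)$ lies in the component of $w$.

**Definition 3.** The type $\kappa=(e,l)$ is *regular* if the following holds for every module of $\mathcal M_\kappa$ and every end $z\in\mathcal B_\kappa$ of its arc:

(i) if the label is $\mathsf O(u,l)$, then $z$ is on the origin side;

(ii) if the label is $\mathsf D(v,g_el)$, then $z$ is on the destination side;

(iii) if the label is $\mathsf M(e,w)$, then $z$ is in branch $w$.

**Proposition 6.** *At most $2\mu n$ types are not regular.*

**Proof.** Fix a module and an end $z$ of its arc. It suffices to show that they violate Definition 3 for at most one type. We use (d) in each case.

If (i) fails, the label determines $u$ and $l$, and $v$ is the unique neighbour of $u$ that is closer to $\pi(z)$.

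If (ii) fails, the label determines $v$ and $g_el$, and $u$ is the unique neighbour of $v$ that is closer to $\pi(z)$. This determines $e$, and hence $l$.

If (iii) fails, the label determines $e$ and $w$, and hence $\eta_u(z)$. As $z$ is not in branch $w$, the vertex $l$ is the unique neighbour of $w$ that is closer to $\eta_u(z)$. □

#### 4.4.2. Local types

A module labelled $\mathsf O(u,l)$ *selects* the node $(u,w)$ if $\eta_u$ maps its arc to the arc $(l,w)$ of $Y$. A module labelled $\mathsf D(v,l')$ *selects* $(v,w')$ if $\eta_v$ maps its arc to the arc $(w',l')$ of $Y$. Each module selects at most one node, and that node belongs to $G_1$.

**Proposition 7.** *If $\kappa=(e,l)$ is regular and local, then $l$ has a neighbour $w$ such that*

*(i) a module labelled $\mathsf O(u,l)$ selects $(u,w)$;*

*(ii) a module labelled $\mathsf D(v,g_el)$ selects $(v,g_ew)$;*

*(iii) some module is labelled $\mathsf M(e,w)$.*

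**Proof.** Take a commodity of type $\kappa$ whose path stays in $\mathcal B_\kappa$. On each arc of the path, the module that carries it belongs to $\mathcal M_\kappa$.

Both ends of the path are central, and they lie on opposite sides. So there is a subpath $z_0,\dots,z_j$ with no central inner node, where $z_0$ is central and on the origin side, and $z_j$ is central and on the destination side.

Some arc of this subpath changes side. By regularity, its module is labelled $\mathsf M(e,w)$ for some neighbour $w$ of $l$, and both its ends are in branch $w$. This gives (iii) and shows that the subpath has inner nodes.

Consecutive nodes have equal or adjacent images under $\eta_u$, and no inner node is central. Hence all inner nodes are in branch $w$, and $\eta_u(z_1)=\eta_u(z_{j-1})=w$.

The arc $(z_0,z_1)$ has an end that is central and on the origin side. By regularity, its module can only be labelled $\mathsf O(u,l)$, which gives (i). In the same way, the module on $(z_{j-1},z_j)$ is labelled $\mathsf D(v,g_el)$. Together with (7), this gives (ii). □

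We call such a bundle $\mathsf M(e,w)$ a *witness* of $\kappa$.

**Proposition 8.** *If $\mu\le r^3$, then at most $n\Delta/2$ types are local.*

**Proof.** Put $\theta=\Delta/(8r^3)$. Call a node *popular* if more than $\theta$ modules select it. There are at most $r^3n/\theta=8r^6n/\Delta$ popular nodes.

The bundle $\mathsf M(e,w)$ corresponds to the edge $(u,w)(v,g_ew)$ of $G_1$. The types it witnesses have distinct origins and distinct destinations. By Proposition 7(i) and (ii), it therefore witnesses at most $\theta$ types unless both ends of this edge are popular. By Proposition 7(iii), at most $r^3n$ bundles are witnesses. So the witnesses with an unpopular end account for at most $r^3n\theta=n\Delta/8$ types.

By (5) and $\Delta>r^{21}$, the number of edges of $G_1$ with two popular ends is at most
$$\Big(\frac{64r^{12}}\Delta+\frac{8r^6}{\Delta^{1/3}}\Big)n\le\frac n8.$$
Each of the corresponding bundles witnesses at most $\Delta$ types, which accounts for at most $n\Delta/8$ further types.

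Thus at most $n\Delta/4$ types are regular and local. By Proposition 6, at most $2r^3n\le n\Delta/4$ types are not regular. □

### 4.5. The gap

**Theorem 2.** *The instance above satisfies $z_{arc}\le9n$ and $\mathrm{opt}\ge rtn/2$. Hence there are arbitrarily large instances with unit costs, unit demands and a Bin Packing with Conflicts function for which*
$$\frac{\mathrm{opt}}{z_{arc}}=\Omega\Big(\frac{\log^2N}{\log\log N}\Big).$$

**Proof.** The first bound is Proposition 5. For the second, we must show that $\mu\ge rt/2$. As $rt\le r^3$, we may assume $\mu\le r^3$. By Proposition 8, at least $n\Delta/2$ types are not local.

Let $\kappa$ be one of them, and let $0\le i<r$. Every commodity $(\kappa,I)$ uses an arc that goes from distance $i$ to distance $i+1$ from its origin. Colour $I$ by a module that carries $(\kappa,I)$ on such an arc. Disjoint sets receive different colours.

By Lovász's theorem [12], such a colouring of the $t$-element subsets of a $3t$-element set needs at least $t+2$ colours. All these modules belong to $\mathcal M_\kappa$, and different values of $i$ involve disjoint sets of arcs. So $|\mathcal M_\kappa|\ge rt$.

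Inequality (6) now gives $\Delta\mu n\ge(n\Delta/2)\,rt$, as required. Finally, $\ln N=\Theta(r\ln r)$ implies $rt=\Theta(\log^2N/\log\log N)$. □

## 5. Inequalities on several arcs and Branch-and-Cut

All instances in this section have unit costs and a Bin Packing with Conflicts function.

### 5.1. Inequalities with bounded support

Let $G^\sigma$ be obtained from the network of Section 4 by replacing each edge with $\sigma$ internally disjoint paths of two unit-cost edges. Each arc $a$ is thus replaced by $\sigma$ directed paths, called its *copies*.

A solution on $G^\sigma$ gives a solution on $G$ of no greater cost: move to $a$ the modules on the first arcs of its copies. So the optimum on $G^\sigma$ is still at least $rtn/2$.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, there are arbitrarily large instances whose gap remains $\Omega(\log^2N/\log\log N)$ after adding to the arc-set relaxation every inequality that is valid for (1)–(2) and involves the variables of at most $N^{1-\varepsilon}$ arcs.*

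**Proof.** Let $N_0$ be the value of $N$ in Section 4, and put $h=N_0^{\lceil1/\varepsilon\rceil}$ and $\sigma=h+1$. On $G^\sigma$ we have $N\le4hN_0$. So $N^{1-\varepsilon}\le h$ for large $r$, and $\log N=\Theta(\log N_0)$.

Put $(\bar x_a,\bar y_a)/\sigma$ on both arcs of each copy of $a$. This point is feasible for the arc-set relaxation and has cost $18n$. Let $F$ be a set of at most $h$ arcs. It suffices to find a convex combination of integer solutions that agrees with this point on $F$.

Every arc of $G$ has a copy that avoids $F$. Let $\omega_0$ send every commodity along one of its routes using such copies, with $y=0$ on $F$ and $y=|K|$ elsewhere.

Let $Q$ be a copy that meets $F$, of an arc $a$ with $\bar y_a>0$, and let $1\le j\le3t$. Obtain $\omega_{Q,j}$ from $\omega_0$ by sending the commodities of $S_{a,j}$ along their routes through $a$. They use $Q$ for the arc $a$, and copies avoiding $F$ for the other two arcs. Set $y=1$ on $Q$.

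Give each $\omega_{Q,j}$ the weight $1/(t\Delta\sigma)$. These weights sum to at most $3h/(\Delta\sigma)<1$, and $\omega_0$ receives the remainder. The computation in Proposition 5 shows that this combination has the required values on $F$. □

### 5.2. Cut-set inequalities

By Theorem 1, inequalities (4) remove one logarithm. They leave most of the other.

**Theorem 4.** *The instances of Section 4 satisfy $\mathrm{opt}/z_{cut}=\Omega(\log N/\log\log N)$.*

**Proof.** Add $12t/\Delta$ to $\bar y$ on each of the $2n\Delta$ arcs of $G_0$. The point remains feasible for the arc-set relaxation and costs at most $25tn$.

Let $U\subseteq V$, and let $s$ be the smaller of $|V(G_0)\cap U|$ and $|V(G_0)\setminus U|$. The types of $K(U)$ are covered by the origin bundles of nodes in $U$, and also by the destination bundles of nodes outside $U$. The commodities of one bundle fit in $3t$ modules, so $f(K(U))\le3ts$.

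By Proposition 3, the second eigenvalue $\lambda_2$ of $G_0$ is at most $\Delta^{2/3}\le\Delta/2$. By the standard eigenvalue bound for cuts, at least $(\Delta-\lambda_2)\,s(2n-s)/(2n)\ge\Delta s/4$ arcs of $G_0$ leave $U$. They carry a total $y$-value of at least $3ts$, so (4) holds.

The gap is therefore at least $r/50$. □

### 5.3. Branching

The algorithm of [1] combines single-arc inequalities with branching. We consider trees in which each internal node branches on one variable, requiring it to be at most $j$ or at least $j+1$ for some integer $j$. Every node uses the complete arc-set relaxation.

**Theorem 5.** *There are a constant $\delta>0$ and arbitrarily large instances on which every such tree with fewer than $2^{N^\delta}$ leaves has a leaf whose linear program has value $O(\log\log N/\log^2N)\cdot\mathrm{opt}$.*

**Proof.** Use $G^\sigma$ with $\sigma=3n+1$, so that $N=n^{O(1)}$. We descend the tree while maintaining a feasible point, in which some copies and some commodities are *frozen* at integer values. A frozen commodity follows three frozen copies along one of its routes. On each arc $a$ of $G$, the value $\bar y_a$ and the values $\bar x^k_a$ of the unfrozen commodities are divided equally among the unfrozen copies of $a$. Initially nothing is frozen. All variables stay in $[0,1]$, and a variable with an integer value never changes.

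If the branching variable is integer, or if $j\ne0$, one child contains the current point and all later ones. We move to that child.

Otherwise the variable belongs to an unfrozen copy $Q$, and we can enter either child.

- To make the variable 0, freeze $Q$ with $x=0$ and $y=0$.
- To make a $y$-variable 1, freeze $Q$ with $x=0$ and $y=1$.
- To make a variable of commodity $k$ equal to 1, freeze $k$ on its route through $Q$, using two further unfrozen copies. Freeze these three copies with $y=1$, carrying only $k$.

Each such choice freezes at most three copies and adds at most 6 to the cost. After at most $n$ choices, every arc still has an unfrozen copy and the cost is at most $24n$. Hence a tree with no leaf of value at most $24n$ has at least $2^n$ leaves. Since $\mathrm{opt}\ge rtn/2$, the result follows. □

## 6. Concluding remarks

For symmetric costs and subadditive unitary step monotonically increasing functions, the worst-case gaps of the Min Set relaxation and of the arc-set relaxation both lie between $\Omega(\log^2N/\log\log N)$ and $O(\log^2N)$. Further facets of $P_f$ may help on a given instance, but they can improve the worst-case guarantee by at most a factor $O(\log\log N)$. Cut-set inequalities improve it by a factor $(\log N)^{1+o(1)}$. These statements concern the bounds themselves and do not address separation.

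Conflicts are necessary for the second logarithm. For the plain Bin Packing function, the capacity inequality and the Min Set I inequalities $x^k\le y$ give
$$y(\delta^+(U))\ge\max\Big\{1,\sum_{k\in K(U)}D^k/C\Big\}$$
whenever $K(U)\ne\emptyset$. At most twice this many bins suffice for $K(U)$, so Proposition 2 bounds the gap by $O(\log|V|)$.

We leave open whether the factor $\log\log N$ between Theorems 1 and 2 can be removed.
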